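# Exact Shrinkage Rates for Variable Fusion and Selection with Nonlocal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model averaging (BMA) with the fusion-pMOM prior shrinks both the coefficients of a linear regression and the differences of adjacent coefficients. For a fixed number $p$ of covariates, Miyake, Okazaki and Kawano bounded the posterior mean of a zero coefficient by $O_p(n^{-2})$, $O_p(n^{-11/6})$ or $O_p(n^{-7/4})$, depending on its neighbors. They left open whether fusion really slows the shrinkage, and what happens when $p$ grows. In this study, we find the exact order of the error for every coefficient and every adjacent difference, for well-conditioned designs with unknown variance and growing $p$. A zero coefficient at depth $d$ in a run of zeros has posterior mean of exact order $n^{-2}\log(3d)\log\log(3d)$, with a Cauchy limit as $d\to\infty$. Thus fusion has no cost in rate for fixed $p$, and an unbounded cost in long runs. A zero difference has exact order $n^{-2}$ in a run of zeros and $(nd)^{-2}+n^{-7/2}d^{-1/2}$ at depth $d$ in a nonzero run.

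## 1 Introduction

Ordered covariates, such as genomic positions or wavelengths, often act on a response in contiguous groups. It is then natural to seek a coefficient vector that is sparse and piecewise constant. The fused lasso (Tibshirani et al., 2005) and its Bayesian version (Kyung et al., 2010) do this by continuous shrinkage. BMA instead treats each pattern of zeros and ties as a separate model.

The accuracy of BMA depends on how fast redundant models lose posterior probability. Nonlocal priors, which vanish on the parameter spaces of submodels, accelerate this loss (Johnson and Rossell, 2010). For variable selection, their consistency in growing dimension was studied by Johnson and Rossell (2012), Shin et al. (2018) and Rossell (2022). Rossell and Telesca (2017) showed that the product moment (pMOM) prior shrinks a zero coefficient at the rate $O_p(n^{-2})$. Their result covers fixed $p$, and growing $p$ for orthogonal designs with known variance.

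Miyake et al. (2026) introduced the fusion-pMOM prior, which also vanishes when adjacent coefficients coincide. For fixed $p$, their Theorem 1 bounds the posterior mean of a zero coefficient by $O_p(n^{-2})$, $O_p(n^{-11/6})$ or $O_p(n^{-7/4})$ when none, one or both of its neighbors are zero. Their Theorem 2 gives the same three bounds for zero differences. They raise the possibility of a trade-off between selection and fusion, and list growing $p$ as an open problem. We know of no sharper results for this prior.

In this study, we address both questions. Our contributions are the following.

1. For fixed $p$, all of these rates are exactly $n^{-2}$. We give matching lower bounds and an explicit leading term.
2. For growing $p$, the trade-off exists. Its size is exactly $\log d\log\log d$ at depth $d\to\infty$ in a run of zeros, and the normalized posterior mean converges to a Cauchy law.
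3. We find the exact rates for adjacent differences. Under a uniform model prior, the rate inside a nonzero run improves with the depth $d$ and changes form at $d\asymp n$.

The leading term is a weighted sum over intervals, related to the average likelihood ratio statistics of Chan (2009) and Chan and Walther (2013). To analyze it, we adapt the change of measure of Siegmund and Yakir (2000) and the Gaussian comparison method of Berman (1964). Davis (1983) obtained stable limits for functions of stationary Gaussian sequences. Our field need not be stationary, and its variables can be strongly correlated. We also use the standard method of bounding posterior mass by prior mass (Ghosal et al., 2000).

Section 2 describes the model and the prior, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model Setting and Notation

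We observe
$$y=X\theta^*+\sigma_*\xi,\qquad \xi\sim \mathrm N(0,I_n),$$
where $X$ is a deterministic $n\times p$ matrix and $\sigma_*>0$ is fixed and unknown. The quantities $p$, $X$, $\theta^*$ and the indices under study may depend on $n$. Put $\Delta_j=\theta_j-\theta_{j-1}$. An *interval* $I$ is a nonempty set of consecutive indices, with indicator vector $1_I$. We write $Y_n\asymp_p r_n$ if both $Y_n/r_n$ and $r_n/Y_n$ are $O_p(1)$.

A *run* is a maximal interval on which $\theta^*$ is constant. The nonzero runs are the *true blocks*, and $s$ is their number. If $i$, or the pair $j-1,j$, lies in the run $\{j_1,\dots,j_2\}$, define the length and depths
$$\ell_i=j_2-j_1+1,\qquad d_i=\min(i-j_1,\ j_2-i)+1,\qquad \bar d_j=\min(j-j_1,\ j_2-j+1).$$

### 2.2 BMA and the Fusion-pMOM Prior

A model $\delta$ consists of $k\ge0$ disjoint intervals $B_1,\dots,B_k$, called blocks and listed from left to right. This is equivalent to the ternary indicator vector of Miyake et al. (2026). Under $\delta$, the vector $\theta=\sum_l\beta_l1_{B_l}$ ranges over a linear space $V_\delta$. We call $\beta_l$ the height of $B_l$.

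Let $\Lambda$ be the set of $l$ for which $B_{l-1}$ and $B_l$ are adjacent. The fusion-pMOM density is
$$\pi(\beta\mid\delta,\sigma)=C_\delta\,Q_\delta(\beta/\sigma)\,(2\pi\sigma^2)^{-k/2}e^{-\|\beta\|^2/(2\sigma^2)},\qquad Q_\delta(\beta)=\prod_{l=1}^k\beta_l^2\prod_{l\in\Lambda}(\beta_l-\beta_{l-1})^2 .$$
The constant $C_\delta$ factorizes over maximal chains of adjacent blocks. By equation (3.12) of Miyake et al. (2026), a chain of $m$ blocks contributes $1/\Phi_m$, where
$$\Phi_m=\frac{(3+\sqrt{15})^m-(3-\sqrt{15})^m}{2\sqrt{15}}\asymp(3+\sqrt{15})^m .\tag{2.1}$$
The variance has a fixed inverse gamma prior, and the model prior is
$$P(\delta)\propto\omega^k\,1\{k\le K\}.$$
The choice $\omega=1$, $K=p$ is the uniform prior of Miyake et al. (2026). The parameters $\omega$ and $K$ let us also treat $p>n$.

### 2.3 Redundant Models

Let $\delta_t$ be the model formed by the true blocks, and let $V_t=V_{\delta_t}$. Let $H_t$ be the orthogonal projection onto $XV_t$, and let $\hat\theta$ be the least squares estimator over $V_t$.

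A *supermodel* is a model with $V_t\subset V_\delta$. It arises from $\delta_t$ through $r=k-s$ *defects* of two kinds, each with an attached interval.

- A *null block* is a block contained in a run of zeros. Its interval is the block itself.
- A *cut* at $j$ splits a true block $B$ between $j-1$ and $j$. Its interval is $I(j)=\{j'\in B:j'\ge j\}$.

For a supermodel, let $\beta^*$ be the heights of $\theta^*$. Write $Q_\delta=Q^0_\delta Q^1_\delta$, where $Q_\delta^0$ collects the factors that vanish at $\beta^*$, and put
$$D_\delta=C_\delta\, Q_\delta^1(\beta^*/\sigma_*)\,e^{-\|\beta^*\|^2/(2\sigma_*^2)},\qquad\kappa_\delta=D_\delta/D_{\delta_t}.$$
If the only defect has interval $I$, we write $\kappa_I$. For example, $\kappa_I=1$ for a null block that is not adjacent to a true block. Finally, set $T=n^{-1/2}(I_n-H_t)X$ and
$$v_I=\|T1_I\|^2,\qquad Z_I=\frac{\xi^\top T1_I}{\sqrt{v_I}},\qquad w_I=\frac{\kappa_I}{v_I^2},\qquad g(z)=(z^3+3z)e^{z^2/2}.$$
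Each $Z_I$ is standard normal.

## 3 Theoretical Properties

We assume that the following conditions hold for large $n$, with constants $b\ge1$ and $\epsilon\in(0,1)$.

**A.** $b^{-1}\|u\|^2\le\|Xu\|^2/n\le b\|u\|^2$ whenever $u_j\ne u_{j-1}$ for at most $4K$ indices $j$.

**B.** Every nonzero $|\theta_i^*|$ and every nonzero $|\Delta_j^*|$ lies in $[1/b,b]$.

**C.** We have $n^{-b}\le\omega\le1$ and $(s+1)^5(n+\omega p)\le n^{3/2-\epsilon}$. Moreover,
$$\min\{p,\ s+\log n\}\le K\le\min\{p,\ (1-\epsilon)n\},\qquad K\log(ep/K)\le bn .$$

These conditions include the setting of Miyake et al. (2026), in which $p$ and $\theta^*$ are fixed and $X^\top X/n$ has a positive definite limit. With their prior unchanged, Condition C allows $p\le(1-\epsilon)n$ and $s$ nearly as large as $n^{1/10}$. With $\omega=1$, bounded $s$ and a cap $K$, it allows $p$ nearly as large as $n^{3/2}$. With $\omega=\min(1,n/p)$ and a cap, it allows any polynomial $p$.

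Condition A holds with probability tending to one for independent $\mathrm N(0,\Sigma)$ rows, provided that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$ and either $p\le(1-\epsilon)n$ or $K\log p=o(n)$. This follows by applying the usual singular value bounds (Davidson and Szarek, 2001) to each pattern of jumps.

We begin with model selection.

**Proposition 1 (Model probabilities and Bayes factors).** *Under Conditions A–C, $P(\delta_t\mid y)\to1$ in probability. If $p$ and $\theta^*$ are fixed, a supermodel with $r$ defects and $a$ pairs of adjacent null blocks has Bayes factor $\asymp_p n^{-3r/2-a}$ against $\delta_t$.*

This sharpens the bound $O_p(n^{-3r/2})$ of Miyake et al. (2026). The fusion factors between null blocks speed up the decay, and they are absent from models with one defect. The next result shows that those models determine the posterior mean.

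For $\theta_i^*=0$, let $\mathcal I$ be the set of intervals that contain $i$ and lie in its run, and put
$$S_i=\sum_{I\in\mathcal I}w_I\,g(Z_I),\qquad W_i=\sum_{I\in\mathcal I}w_I .$$

**Proposition 2 (Expansion of the posterior mean).** *Under Conditions A–C, if $\theta_i^*=0$, then*
$$\mathrm E(\theta_i\mid y)=\omega\sigma_*n^{-2}\{S_i+o_p(1)\}.$$

The summands $g(Z_I)$ have no mean. For this reason, $S_i$ grows faster than its total weight.

**Proposition 3 (Limit of the interval sum).** *Under Conditions A–C, $W_i\asymp\log(3d_i)$. If $d_i\to\infty$, then $S_i/(\sqrt{2\pi}\,W_i\log W_i)$ converges in distribution to a standard Cauchy variable $\mathcal C$.*

We can now state the main results.

**Theorem 1 (Exact rate of the posterior mean).** *Assume Conditions A–C.*

*(i) If $\theta_i^*\ne0$, then $\mathrm E(\theta_i\mid y)=\hat\theta_i+o_p\{(n\ell_i)^{-1/2}\}$, and $\mathrm E(\theta_i\mid y)-\theta_i^*\asymp_p(n\ell_i)^{-1/2}$.*

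*(ii) If $\theta_i^*=0$, then*
$$\mathrm E(\theta_i\mid y)\asymp_p\omega\,n^{-2}\log(3d_i)\log\log(3d_i).$$

*(iii) If $\theta_i^*=0$ and $d_i\to\infty$, then*
$$\frac{n^2\,\mathrm E(\theta_i\mid y)}{\sqrt{2\pi}\,\omega\sigma_*W_i\log W_i}\ \xrightarrow{d}\ \mathcal C .$$

**Theorem 2 (Exact rate for adjacent differences).** *Assume Conditions A–C.*

*(i) If $\Delta_j^*\ne0$, then $\mathrm E(\Delta_j\mid y)-\Delta_j^*\asymp_p(n\ell)^{-1/2}$, where $\ell$ is the length of the shortest true block containing $j-1$ or $j$.*

*(ii) If $\theta_{j-1}^*=\theta_j^*=0$, then $\mathrm E(\Delta_j\mid y)\asymp_p\omega n^{-2}$.*

*(iii) If $\theta_{j-1}^*=\theta_j^*\neq0$, then*
$$\mathrm E(\Delta_j\mid y)\asymp_p\omega\,(n\bar d_j)^{-2}+\omega^2n^{-7/2}\bar d_j^{-1/2}.$$
*If also $\omega(\bar d_j/n)^{3/2}\to0$, then $n^2\mathrm E(\Delta_j\mid y)/(\omega\sigma_*w_{I(j)})$ converges in distribution to $g(Z)$, where $Z\sim\mathrm N(0,1)$.*

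For fixed $p$ and $\omega=1$, all depths are bounded. Every zero coefficient and every zero difference then has exact order $n^{-2}$. This replaces the exponents $11/6$ and $7/4$ by $2$, and no further improvement is possible.

For growing $p$, consider $X^\top X=nI_p$ and the original uniform prior. Then $w_I=|I|^{-2}$ for $|I|<d_i$, so $W_i=\log d_i+O(1)$ and
$$\frac{n^2\,\mathrm E(\theta_i\mid y)}{\log d_i\,\log\log d_i}\ \xrightarrow{d}\ \sqrt{2\pi}\,\sigma_*\,\mathcal C\qquad(d_i\to\infty).$$
Hence the pMOM rate $O_p(n^{-2})$ fails under fusion. The cause is the model space: a coefficient can enter through a block of any length, and all dyadic lengths up to $d_i$ contribute comparably.

The two terms in Theorem 2(iii) also have a simple meaning. The first comes from a single cut at $j$. The second comes from two nearby cuts that isolate a short block.

## 4 Conclusion

We determined the exact error orders of BMA under the fusion-pMOM prior. The suspected trade-off between selection and fusion does not affect the rate for fixed $p$. For growing $p$, it is a factor $\log d\log\log d$ at depth $d$ in a run of zeros.

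Our conditions keep the signals away from zero, and for $p>n$ they cap the number of blocks. When $p$ grows, they exclude designs with an unbounded restricted eigenvalue, such as equicorrelated designs. The exponent $5$ in Condition C has not been optimized. Removing these restrictions and treating fusion on general graphs remain open.

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Stat.*, 35, 502–516.

Chan, H. P. (2009). Detection of spatial clustering with average likelihood ratio test statistics. *Ann. Stat.*, 37, 3985–4010.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Stat. Sin.*, 23, 409–428.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 317–366.

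Davis, R. A. (1983). Stable limits for partial sums of dependent random variables. *Ann. Probab.*, 11, 262–269.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Stat.*, 28, 500–531.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. Ser. B*, 72, 143–170.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *J. Am. Stat. Assoc.*, 107, 649–660.

Kyung, M., Gill, J., Ghosh, M. and Casella, G. (2010). Penalized regression, standard errors, and Bayesian lassos. *Bayesian Anal.*, 5, 369–412.

Miyake, J., Okazaki, A. and Kawano, S. (2026). Variable fusion and selection via a spike-and-slab approach with nonlocal priors. arXiv:2604.25268.

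Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Anal.*, 17, 565–591.

Rossell, D. and Telesca, D. (2017). Nonlocal priors for high-dimensional estimation. *J. Am. Stat. Assoc.*, 112, 254–265.

Shin, M., Bhattacharya, A. and Johnson, V. E. (2018). Scalable Bayesian variable selection using nonlocal prior densities in ultrahigh-dimensional settings. *Stat. Sin.*, 28, 1053–1078.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli*, 6, 191–213.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. Ser. B*, 67, 91–108.

## Appendix A. Approximation of the Posterior Distribution

Dividing $y$, $\theta$ and $\sigma$ by $\sigma_*$ changes only $b$ and the scale of the inverse gamma prior. We therefore take $\sigma_*=1$. Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$ or on the model. Put
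$$h=(s+1)\log n,\qquad\lambda=h/n,\qquad h_k=\min\{h+k\log n,\ n\},\qquad\zeta=(n+\omega p)\lambda^{3/2}.$$
Condition C gives
$$p\le n^C,\qquad n^{-1/2}\le h\sqrt\lambda\le\zeta,\qquad h^{7/2}\zeta\to0 .\tag{A1}$$

Let $\|u\|_\circ$ be the Euclidean distance from $u$ to $V_t$. Since $n\|Tu\|^2=\min_{u_0\in V_t}\|X(u-u_0)\|^2$, Condition A gives
$$b^{-1}\|u\|_\circ^2\le\|Tu\|^2\le b\|u\|_\circ^2\tag{A2}$$
whenever $u\in V_\delta$ or $u$ is a combination of at most $\log n$ interval indicators.

By (2.1) and Condition B, adding one defect multiplies $D_\delta$ by a factor in $[1/C,C]$. Hence $C^{-r}\le\kappa_\delta\le C^r$. Also $\|1_{I(j)}\|_\circ^2\in[\bar d_j/2,\bar d_j]$. Therefore
$$w_I\asymp|I|^{-2}\ \text{ for null blocks},\qquad w_{I(j)}\asymp\bar d_j^{-2}\ \text{ for cuts}.\tag{A3}$$

### A.1 Localization

Write $u=\theta-\theta^*$ and $\hat\sigma^2=\|\xi\|^2/n$. Let $\Pi$ be the prior on $(\delta,u,\sigma)$, scaled so that a model with $k$ blocks has mass $\omega^{k-s}$. The posterior is proportional to $L\,d\Pi$, where
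$$L(u,\sigma)=(\hat\sigma/\sigma)^n\exp\{n/2-\|\xi-Xu\|^2/(2\sigma^2)\}.$$
This is at most the likelihood ratio against $(\theta^*,1)$, so $\mathrm EL(u,\sigma)\le1$. It factorizes as
$$L(u,\sigma)=L(0,\sigma)\exp\big[\sigma^{-2}\{\xi^\top Xu-\|Xu\|^2/2\}\big].\tag{A4}$$

There are at most $\binom pk^2\le\min(p^{2k},e^{2bn})$ models with $k\le K$ blocks. Thus their number and their total $\Pi$-mass are both at most $e^{Ch_k}$.

Let $H_\delta$ project onto $X(V_\delta+V_t)$. Its rank is at most $\min\{h_k,(1-\epsilon/2)n\}$. We use Chebyshev's inequality for $\hat\sigma^2$, and union bounds with $P(\chi^2_m>x)\le2^{m/2}e^{-x/4}$ and $P(\chi_m^2\le x)\le(ex/m)^{m/2}$. These give constants $C_1,c_1>0$ such that, with probability tending to one,
$$|\hat\sigma^2-1|\le\sqrt\lambda,\qquad\|H_\delta\xi\|^2\le C_1h_k,\qquad\|\xi-H_\delta\xi\|^2\ge c_1n\quad\text{for all }\delta .\tag{A5}$$

**Lemma 1.** *For every $A>0$ and every sufficiently large constant $M$, the set*
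$$\Omega=\{k\le M(s+1),\ \|u\|^2\le M\lambda,\ (\sigma-1)^2\le M\lambda\}$$
*satisfies $\int_{\Omega^c}(1+\|u\|)L\,d\Pi\le e^{-Ah}$ with probability tending to one. Only supermodels meet $\Omega$.*

*Proof.* Assume (A5). We remove four regions, each contributing $O(e^{-(A+1)h})$.

*Step 1: $\|u\|^2>M_1h_k/n$.* For large $M_1$ we have $\|Xu\|\ge4\|H_\delta\xi\|$, so $\|\xi-Xu\|^2\ge\|\xi\|^2+\|Xu\|^2/2$. Maximizing over $\sigma$ gives
$$L\le(\|\xi\|/\|\xi-Xu\|)^n\le\{1+\|u\|^2/(4b)\}^{-n/2}.$$
Since $h_k\le n$, concavity of the logarithm yields $(1+\|u\|)L\le C\{1+M_1/(4b)\}^{-h_k/4}$. Multiply by $e^{Ch_k}$, sum over the at most $n\le e^h$ values of $k$, and take $M_1$ large. From now on $\|u\|^2\le M_1h_k/n\le M_1$, so $1+\|u\|$ is bounded.

*Step 2: $\sigma\notin[1/M_2,M_2]$.* Here $L\le\{\sqrt{2e}\,\sigma^{-1}e^{-c_1/(2\sigma^2)}\}^n$, and $\Pi$ has mass at most $e^{Cn}$. For large $M_2$ the contribution is at most $e^{-n}$.

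*Step 3: $k>M_3(s+1)$, with $M_3\ge1$.* Let $\Omega_k$ be the deterministic region with $k$ blocks that remains after Steps 1 and 2. Put $\lambda_0=n^{-1}\log n$. On $\Omega_k$ we have $\|u\|^2\le Ck\lambda_0$.

Fix a model that meets $\Omega_k$. Call $B_l$ *null* if $\theta^*$ vanishes on it. Call it *inner* if $B_{l-1}\cup B_l$ is an interval inside one true block. Call it *exceptional* otherwise.

There are at most $C(s+1)$ exceptional blocks. Indeed, $\theta^*$ is nonconstant on at most $2s$ blocks. Any other exceptional block starts a true block, or directly follows one of those $2s$ blocks, or directly follows an index with $\theta_i^*\ne0$ that lies in no block. Such an index has $|u_i|\ge1/b$, so there are at most $b^2M_1$ of them.

On $\Omega_k$ all heights are bounded, and
$$\sum_{\rm null}|B_l|\beta_l^2+\sum_{\rm inner}(\beta_l-\beta_{l-1})^2\le4\|u\|^2\le Ck\lambda_0 .$$
Let $k'\ge k-C(s+1)$ be the number of terms on the left. The arithmetic–geometric mean inequality and $(k/k')^{k'}\le e^k$ give
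$$Q_\delta(\beta)\le e^{Ch}(C\lambda_0)^k\prod_{\rm null}|B_l|^{-1}.$$
The density of $\beta$ given $\sigma$ is at most $C^kQ_\delta(\beta)$. The admissible $\beta$ form an ellipsoid of volume at most $(C\lambda_0)^{k/2}\prod_l|B_l|^{-1/2}$. So this model gives $\Omega_k$ a mass of at most
$$e^{Ch}(C\omega\lambda_0^{3/2})^k\prod_{\rm null}|B_l|^{-3/2}.$$

To sum over models, choose the blocks from left to right. There are at most $3^k$ sequences of types. A null block contributes $\sum_I|I|^{-3/2}\le Cp$. An inner block has at most $p$ choices, because its left end is determined. An exceptional block has at most $p^2$ choices. Hence
$$\Pi(\Omega_k)\le e^{Ch}(C\omega p\lambda_0^{3/2})^k\le e^{Ch}n^{-\epsilon k/2},$$
where $C$ does not depend on $M_3$. Since $\mathrm EL\le1$, Markov's inequality gives the required bound for large $M_3$.

*Step 4: $(\sigma-1)^2>M\lambda$.* The remaining region has mass at most $e^{Ch}$ and satisfies $\|u\|^2\le C\lambda$. The exponent in (A4) is therefore $O(h)$. With $x=\hat\sigma^2/\sigma^2$,
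$$\log L(0,\sigma)=-\tfrac n2(x-1-\log x)\le-cn(\sigma-\hat\sigma)^2 .$$
The contribution is at most $e^{Ch-cMh}$, which suffices for large $M$.

Finally, $\max_i|u_i|<1/(2b)$ on $\Omega$. By Condition B, every nonzero entry and every jump of $\theta^*$ is then present in $\theta$. Thus $\delta$ is a supermodel. ∎

### A.2 Gaussian Approximation

Consider a supermodel with defect intervals $I_1,\dots,I_r$. Write
$$u=u_0+u_\gamma,\qquad u_0\in V_t,\qquad u_\gamma=\sum_{\nu=1}^r\gamma_\nu1_{I_\nu}.$$
Each $\gamma_\nu$ is the height of a null block or the jump at a cut. The change of variables from $\beta$ to $\gamma$ and the heights of $u_0$ has Jacobian one. The polynomial $Q^0_\delta$ equals $\prod_\nu\gamma_\nu^2$ times the squared height differences of adjacent null blocks. Define
$$G_\delta(\gamma)=\omega^r\kappa_\delta(2\pi)^{-r/2}Q_\delta^0(\gamma)\exp\Big\{\sqrt n\,\xi^\top Tu_\gamma-\frac n2\|Tu_\gamma\|^2\Big\},\qquad\Gamma_\delta=\{\gamma:\|u_\gamma\|_\circ^2\le M\lambda\}.$$

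A *null functional* is $f(u)=u_i$ with $\theta_i^*=0$, or $f(u)=u_j-u_{j-1}$ with $\Delta_j^*=0$. It vanishes on $V_t$. For such $f$ and for $f=1$, put
$$F_\delta(f)=\int_{\mathbb R^r}f(u_\gamma)G_\delta\,d\gamma,\qquad\bar F_\delta(f)=\int_{\Gamma_\delta}|f(u_\gamma)|G_\delta\,d\gamma,$$
with $F_{\delta_t}(f)=f(0)$ and $\bar F_{\delta_t}(f)=|f(0)|$. Let $\Omega_\delta$ be the part of $\Omega$ that belongs to $\delta$.

**Lemma 2.** *Fix $A>0$ and an integer $r_0$. For large $M$ there is a random $\mathcal N>0$ such that the following hold with probability tending to one.*

*(a) $\int_{\Omega^c}(1+\|u\|)L\,d\Pi\le\mathcal Nn^{-A}$.*

*(b) $\int_{\Omega_\delta}|f|L\,d\Pi\le2\mathcal N\bar F_\delta(f)$ for all supermodels.*

*(c) $\mathcal N^{-1}\int_{\Omega_\delta}fL\,d\Pi=F_\delta(f)+O\{\zeta\bar F_\delta(f)+n^{-A}\}$, uniformly over supermodels with $r\le r_0$.*

*Proof.* Let $X_t$ have columns $X1_B$, where $B$ ranges over the true blocks. Set
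$$\mathcal N=D_{\delta_t}\det(X_t^\top X_t)^{-1/2}e^{\|H_t\xi\|^2/2}\int_{(\sigma-1)^2\le M\lambda}L(0,\sigma)\pi(\sigma)\,d\sigma .$$
We have $D_{\delta_t}\ge C^{-s}$, and the determinant is at most $(bnp)^s$. For $M\ge4$, the range $|\sigma-\hat\sigma|\le n^{-1/2}$ contributes at least $cn^{-1/2}$ to the integral. So $\mathcal N\ge e^{-Ch}$ on (A5), with $C$ independent of $M$. Part (a) now follows from Lemma 1.

On $\Omega$, the prior density of $\beta$ is $Q_\delta^0(\gamma)$ times $O(s+1)$ other factors. Each is within a ratio $1+O(\sqrt\lambda)$ of its value at $(\beta^*,1)$. Replacing $\sigma^{-2}$ by $1$ in (A4) changes the exponent by $O(h\sqrt\lambda)$. Also $Xu=x+\sqrt nTu_\gamma$ is an orthogonal decomposition, where $x=H_tXu$.

Integrate over $\sigma$, and then over $u_0$. Up to a uniform factor $1+O(\zeta)$, the measure $\mathcal N^{-1}L\,d\Pi$ on $\Omega_\delta$ gives $\gamma$ the density $\chi_\delta(\gamma)G_\delta(\gamma)$. Here $\chi_\delta(\gamma)$ is the probability that $\|u\|^2\le M\lambda$ when $x\sim\mathrm N(H_t\xi,H_t)$. It vanishes outside $\Gamma_\delta$, which proves (b).

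For large $M$, we have $\|x\|^2\le Mh/(2b)$ with probability at least $1-e^{-h}$. By Condition A, $\chi_\delta(\gamma)\ge1-e^{-h}$ whenever $n\|Tu_\gamma\|^2\le Mh/(2b)$.

Suppose $r\le r_0$. For the other values of $\gamma$, (A5) shows that the exponent in $G_\delta$ is at most $-n\|Tu_\gamma\|^2/4$ when $M$ is large. Since $\|Tu_\gamma\|\ge c\|\gamma\|$, their contribution to $\int|f|G_\delta$ is $O(e^{-Mh/(16b)})$. This proves (c). ∎

### A.3 Summation over Models

If $\gamma\in\Gamma_\delta$, some $u\in u_\gamma+V_t$ has $\|u\|^2\le M\lambda$. On a block of length $\ell$, this $u$ satisfies
$$|\text{height}|\le(M\lambda/\ell)^{1/2}.\tag{A6}$$
The exponential in $G_\delta$ has mean one, and the squared differences of adjacent null blocks are at most one on $\Gamma_\delta$. Hence
$$\mathrm E\bar F_\delta(f)\le(C\omega)^r\int_{\Gamma_\delta}|f(u_\gamma)|\prod_\nu\gamma_\nu^2\,d\gamma .\tag{A7}$$

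We will treat a few defects of a model explicitly and bound the others by (A6). Each further null block $I$ then contributes a factor $C\omega(\lambda/|I|)^{3/2}$ to (A7), and each further cut contributes $C\omega\lambda^{3/2}$. Over all possible defects, these factors add up to at most $C\omega p\lambda^{3/2}\le C\zeta$. This gives the following rule.

> **Summation rule.** Summing over all sets of further defects costs a factor $e^{C\zeta}=O(1)$. Summing over all nonempty sets costs a factor $e^{C\zeta}-1=O(\zeta)$.

In particular, Lemma 2 and Markov's inequality give
$$\mathcal N^{-1}\int_{\delta=\delta_t}L\,d\Pi=1+O_p(\zeta),\qquad\mathcal N^{-1}\int_{\delta\ne\delta_t}L\,d\Pi=O_p(\zeta).\tag{A8}$$

Let $\mathcal D$ be any set of supermodels with $r\le2$. It has at most $n^C$ elements. For a null functional $f$ and any fixed $A$, we obtain
$$\mathrm E(f\mid y)=\sum_{\delta\in\mathcal D}F_\delta(f)+O_p\Big(\zeta\sum_{\delta\in\mathcal D}\mathrm E\bar F_\delta(f)+\sum_{\delta\notin\mathcal D}\mathrm E\bar F_\delta(f)+n^{-A}\Big).\tag{A9}$$
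All rates in Section 3 are at least $n^{-C}$. We take $A$ large and omit $n^{-A}$ below.

Finally, if $\delta$ has one defect with interval $I$, the third moment of a normal distribution gives
$$F_\delta(f)=f(1_I)\,\omega n^{-2}w_I\,g(Z_I).\tag{A10}$$

## Appendix B. Proofs of the Theoretical Properties

### B.1 Proof of Proposition 1

Consistency is (A8). For fixed $p$, we may take $\omega=1$, because Bayes factors do not depend on $\omega$. By Lemma 2 with $r_0=p$, the Bayes factor is $\{1+o_p(1)\}F_\delta(1)+O_p(n^{-A})$ for any fixed $A$. The polynomial $Q_\delta^0$ is homogeneous of degree $2r+2a$, so
$$F_\delta(1)=n^{-3r/2-a}\kappa_\delta(2\pi)^{-r/2}\int Q_\delta^0(x)\cosh(\xi^\top Tu_x)\,e^{-\|Tu_x\|^2/2}\,dx .$$
By (A2), the integral is $O_p(1)$ and is bounded below by a positive constant. ∎

### B.2 Proof of Proposition 2

Take $f(u)=u_i$. Only models with a null block $I\in\mathcal I$ contribute to (A9). Let $\mathcal D$ consist of those with no other defect.

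By (A6), the block $I$ contributes $C\omega\lambda^2|I|^{-2}$ to (A7). Moreover, $\sum_{I\in\mathcal I}|I|^{-2}\le C\log n$. By the summation rule and (A1), the error in (A9) is $O_p(\zeta\omega\lambda^2\log n)=o_p(\omega n^{-2})$. Now apply (A10). ∎

### B.3 Proof of Proposition 3

We drop the index $i$ from $d_i$, $S_i$ and $W_i$. Call $\mathcal I_m=\{I\in\mathcal I:2^m\le|I|<2^{m+1}\}$ *scale* $m$, and let $W^{(m)}$ be its total weight. Put $N=\lfloor\log_2d\rfloor$.

The set $\mathcal I$ has exactly $\ell$ intervals of each length $\ell\le d$, and at most $d$ of any greater length. By (A3),
$$W^{(m)}\asymp1\quad(m<N),\qquad W^{(m)}\le C2^{N-m}\quad(m\ge N).\tag{B1}$$
Hence $W\asymp N+1\asymp\log(3d)$.

For the limit we need three lemmas. Write $e_I=T1_I/\sqrt{v_I}$, $\rho_{IJ}=e_I^\top e_J$ and $\bar\rho=1-1/(4b^2)$. We use the Sudakov–Fernique and Borell–TIS inequalities (Adler and Taylor, 2007, Chapter 2).

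**Lemma 3.**

*(a) $P(\max_{I\in\mathcal I_m}|Z_I|>C+x)\le2e^{-x^2/2}$ for all $m$ and $x>0$.*

*(b) Always $\rho_{IJ}\ge-\bar\rho$. If the scales of $I$ and $J$ differ by at least two, then $\rho_{IJ}\le\bar\rho$.*

*(c) $\sum_{J\in\mathcal I}w_J\rho_{IJ}^2\le C$ for every $I\in\mathcal I$.*

*(d) If $I\in\mathcal I_m$, $m<N$ and $0<\eta\le1$, the intervals $J\in\mathcal I_m$ with $\rho_{IJ}\ge1-\eta$ have total weight at least $c\eta^2$.*

*Proof.* (a) By (A2), $\|T1_I-T1_J\|^2\le b|I\triangle J|$. Compare $\xi^\top T1_I$ with $\sqrt b\sum_{j\in I}\xi_j'$, where the $\xi'_j$ are independent standard normals and the empty set is added as an index. The Sudakov–Fernique and Doob inequalities give $\mathrm E\max_{\mathcal I_m}|\xi^\top T1_I|\le C2^{m/2}$. Since $v_I\ge2^m/b$, the Borell–TIS inequality gives (a).

(b) Interval indicators are nonnegative, so (A2) gives $\|e_I+e_J\|^2\ge|J|/(bv_J)\ge b^{-2}$. If $|J|\ge2|I|$, it also gives $\|e_I-e_J\|^2\ge|J\setminus I|/(bv_J)\ge1/(2b^2)$.

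(c) In each nonempty scale, choose $J_m$ maximizing $|\rho_{IJ}|$. The vectors $1_{J_m}/\sqrt{|J_m|}$ have inner products at most $2^{(1-|m-m'|)/2}$, so their Gram matrix has bounded norm. By (A2), $\|\sum_mc_me_{J_m}\|^2\le C\sum_mc_m^2$ over any set of at most $\log n$ scales. By duality, $\sum_m\rho_{IJ_m}^2\le C$ over such a set. A bounded number of these sets covers all scales, and $W^{(m)}\le C$.

(d) We have $1-\rho_{IJ}\le2\|T1_I-T1_J\|^2/v_I\le2b^22^{-m}|I\triangle J|$. Let $I$ have $l$ indices to the left of $i$. By symmetry, assume $l\le(|I|-1)/2$. Put $x=\lfloor\eta2^m/(8b^2)\rfloor$.

Choose any length in $[2^m,2^{m+1})$ within $x$ of $|I|$, and any number of left indices in $[l,l+x]$. This produces at least $(x+1)^2\ge c\eta^24^m$ intervals $J\in\mathcal I_m$ with $|I\triangle J|\le3x$. Each has $\rho_{IJ}\ge1-\eta$ and $w_J\ge c4^{-m}$. ∎

Fix an integer $q\ge2$. A *group* $\mathcal G$ is a nonempty union of at most $q$ scales $m<N$. Put $Y_{\mathcal G}=\sum_{I\in\mathcal G}w_Ig(Z_I)$ and $W_{\mathcal G}=\sum_{I\in\mathcal G}w_I$. In the next two lemmas, constants may depend on $q$.

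**Lemma 4.** *Uniformly in $n$ and $\mathcal G$, as $x\to\infty$,*
$$P(|Y_{\mathcal G}|>x)=\{1+o(1)\}\frac{4W_{\mathcal G}\log x}{\sqrt{2\pi}\,x}.$$

*Proof.* Let $g_+=\max(g,0)$ and $Y_\pm=\sum_{\mathcal G}w_Ig_+(\pm Z_I)$, so that $Y_{\mathcal G}=Y_+-Y_-$. Put $z_0=\sqrt{2\log x}$ and $\tau=\log z_0$. Following Siegmund and Yakir (2000), write
$$1\{Y_+>x\}=\sum_{I\in\mathcal G}w_Ig_+(Z_I)\frac{1\{Y_+>x\}}{Y_+}.$$
Restricting each summand to $Z_I\le2z_0$ changes the expectation by at most $P(\max_{\mathcal G}Z_I>2z_0)=o(1/x)$. The residuals $U_J=Z_J-\rho_{IJ}Z_I$ are independent of $Z_I$. Setting $R_I(z)=\sum_{J\in\mathcal G}w_Jg_+(\rho_{IJ}z+U_J)$, we get
$$P(Y_+>x)=\sum_{I\in\mathcal G}\frac{w_I}{\sqrt{2\pi}}\ \mathrm E\int_0^{2z_0}(z^3+3z)\frac{1\{R_I(z)>x\}}{R_I(z)}\,dz+o(1/x).\tag{B2}$$
The integral is always at most $Cz_0^4/x$. By Lemma 3(a), $P(\max_J|U_J|>\tau)=o(z_0^{-2})$, so that event contributes $o(z_0^2/x)$.

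Now assume $\max_J|U_J|\le\tau$. For $0\le z\le z_0-2\tau$, we have $R_I(z)\le Cg(z_0-\tau)<x$. For $z\in[z_0-2\tau,2z_0]$, Lemma 3(d) with $\eta=1/z_0$ gives
$$R_I(z)\ge cz_0^{-2}g(z-2-\tau).\tag{B3}$$
Terms whose argument is below $z-2\tau$ contribute at most $Cz_0g(z-2\tau)=o\{R_I(z)\}$ to both $R_I$ and $|R_I'|$. Every other term has argument in $[z-2\tau,z+\tau]$ and satisfies $\rho_{IJ}\ge1-3\tau/z$. Since $g'(z)/g(z)\sim z$, it follows that
$$R_I'(z)=\{1+o(1)\}\,zR_I(z)$$
almost everywhere on this range, uniformly.

By (B3), $R_I(z_0+2\tau)/x\to\infty$. Thus $R_I$ crosses the level $x$ exactly once in $[0,2z_0]$, at a point $z_x$ within $2\tau$ of $z_0$. The integral in (B2) equals
$$\{1+o(1)\}\int_{z_x}^{2z_0}z^2\frac{R_I'(z)}{R_I(z)^2}\,dz=\{1+o(1)\}\frac{z_0^2}x,$$
because the part beyond $z_0+2\tau$ is at most $4z_0^2/R_I(z_0+2\tau)$. By symmetry, both $P(Y_\pm>x)$ are asymptotic to $2W_{\mathcal G}\log x/(\sqrt{2\pi}x)$.

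It remains to exclude cancellation. If both $Y_+$ and $Y_-$ exceed $x/\log x$, then $\max_{I,J}(Z_I-Z_J)\ge\{2-o(1)\}z_0$. These differences have variance at most $2+2\bar\rho$, and their maximum has bounded mean. By the Borell–TIS inequality, the event has probability at most $x^{-2/(1+\bar\rho)+o(1)}=o(1/x)$. Therefore
$$2P(Y_+>x+x/\log x)-o(1/x)\le P(|Y_{\mathcal G}|>x)\le2P(Y_+>x).\qquad∎$$

From now on, let $d\to\infty$ and put $a_n=\sqrt{2\pi}\,W\log W$.

**Lemma 5.** *Consider a family of groups in which scales from different groups differ by at least two. Put $S'=\sum Y_{\mathcal G}$ and $W'=\sum W_{\mathcal G}$. For every real $t$,*
$$\mathrm E\,e^{\mathrm itS'/a_n}-e^{-|t|W'/W}\to0 .$$

*Proof.* Let $Z'$ be a Gaussian vector, independent of $Z$, that has the same law as $Z$ within each group and has independent groups. We first show that $Z$ may be replaced by $Z'$.

Choose $\eta\in(0,1/2)$ with $\vartheta=2(1+\eta)\bar\rho/(1+\bar\rho)<1$, and put $z_1^2=2(1+\eta)\log W$. By Lemma 3(a), all coordinates of $Z$ and $Z'$ lie in $[-z_1,z_1]$ with probability tending to one. We may therefore replace $g$ by a smooth function $\tilde g$ that equals $g$ on this interval, vanishes for $|z|\ge z_1+1$, and satisfies $|\tilde g'(z)|\le Cz_1^4e^{z^2/2}$.

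A standard normal pair $(U,V)$ with correlation $|\rho|\le\bar\rho$ has density at most $C\exp[-(u^2+v^2)/\{2(1+|\rho|)\}]$. Hence, uniformly in $\rho$,
$$\mathrm E|\tilde g'(U)\tilde g'(V)|\le W^{2(1+\eta)|\rho|/(1+|\rho|)+o(1)}.$$
Let $\Psi(z)=\exp\{\mathrm it\sum w_I\tilde g(z_I)/a_n\}$, and let $\rho'$ denote the correlations of $Z'$. Gaussian integration by parts gives
$$\mathrm E\Psi(Z)-\mathrm E\Psi(Z')=\frac12\sum_{I,J}(\rho_{IJ}-\rho_{IJ}')\int_0^1\mathrm E\,\partial_I\partial_J\Psi(\sqrt xZ+\sqrt{1-x}Z')\,dx .$$
Only pairs from different groups contribute, and they have $|\rho_{IJ}|\le\bar\rho$. The absolute value is thus at most
$$W^{-2+o(1)}\sum w_Iw_J|\rho_{IJ}|\,W^{2(1+\eta)|\rho_{IJ}|/(1+|\rho_{IJ}|)},$$
summed over those pairs. By Lemma 3(c) and the Cauchy–Schwarz inequality, $\sum w_Iw_J|\rho_{IJ}|\le CW^{3/2}$. Lemma 3(c) also shows that the pairs with $|\rho_{IJ}|>1/10$ have $\sum w_Iw_J\le CW$. Splitting at $1/10$, the bound becomes
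$$W^{-2+o(1)}\big(W^{3/2+3/11}+W^{1+\vartheta}\big)\to0 .$$

We may now assume that the $Y_{\mathcal G}$ are independent. They are symmetric. Passing to a subsequence, assume $W'/W\to\alpha$. For each $x>0$, Lemma 4 gives $\max_{\mathcal G}P(|Y_{\mathcal G}|>a_nx)\to0$ and
$$\sum_{\mathcal G}P(|Y_{\mathcal G}|>a_nx)\to\frac{2\alpha}{\pi x},\qquad\limsup_n\ a_n^{-2}\sum_{\mathcal G}\mathrm E\big[Y_{\mathcal G}^2;\,|Y_{\mathcal G}|\le a_nx\big]\le Cx .$$
By the classical criterion for triangular arrays (Gnedenko and Kolmogorov, 1954, §25), the normalized sum converges to the symmetric infinitely divisible law with Lévy measure $\alpha\,dx/(\pi x^2)$ and no Gaussian part. This is the law of $\alpha\mathcal C$. ∎

*Completion of the proof.* Write $S=S'+S''+S'''$. Here $S'''$ contains the scales $m\ge N$, $S''$ contains the scales $m<N$ divisible by $q$, and $S'$ contains the rest.

By Lemma 3(a), $\mathrm E\,g(\max_{\mathcal I_m}|Z_I|)^{2/3}\le C$. So (B1) gives $\mathrm E|S'''|^{2/3}\le C\sum_{m\ge N}(W^{(m)})^{2/3}\le C$, and $S'''/a_n\to0$ in probability.

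Lemma 5 applies to $S'$, grouped into stretches of consecutive scales, and to $S''$, grouped into single scales. By (B1), both $1-W'/W$ and $W''/W$ are at most $C/q+o(1)$, with $C$ independent of $q$. Consequently
$$\limsup_n\big|\mathrm Ee^{\mathrm itS/a_n}-e^{-|t|}\big|\le C|t|/q+\mathrm E\min\{2,\ C|t\,\mathcal C|/q\}.$$
Let $q\to\infty$. ∎

### B.4 Proof of Theorem 1

The following lemma supplies the lower bounds.

**Lemma 6.** *Let $f$ be a null functional, let $\mathcal D$ be a set of supermodels with $r\le2$ whose cardinality is bounded in $n$, and let $\delta_0\in\mathcal D$. Put*
$$\psi_n=\sqrt n\int f(u_\gamma)^2\,G_{\delta_0}(\gamma)\big|_{\xi=0}\,d\gamma,$$
*and assume $\psi_n>0$. For large $n$, $P(|\sum_{\mathcal D}F_\delta(f)|\le x\psi_n)\le Cx$ for all $x>0$, where $C$ depends only on $b$.*

*Proof.* On the span of all defect indicators occurring in $\mathcal D$, (A2) gives $|f(u)|\le\sqrt2\|u\|_\circ\le\sqrt{2b}\|Tu\|$. So there is a deterministic $e\in\mathbb R^n$ with $\|e\|\le\sqrt{2b}$ and $e^\top Tu=f(u)$ on that span.

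As a function of $\xi$, the sum $\sum_{\mathcal D}F_\delta(f)$ has derivative $\sqrt n\sum_{\mathcal D}\int f^2G_\delta\,d\gamma$ in the direction $e$. Symmetrizing in $\gamma$ and using $\cosh\ge1$, this derivative is everywhere at least $\psi_n$. Given the part of $\xi$ orthogonal to $e$, the event therefore confines a standard normal variable to an interval of length at most $2\sqrt{2b}\,x$. ∎

*Proof of (iii).* Combine Propositions 2 and 3.

*Proof of (ii).* By passing to subsequences, we may assume that $d_i\to\infty$ or that $d_i$ is bounded. The first case follows from (iii).

In the second case, $\mathcal I$ contains a bounded number of intervals of each length. Since $\mathrm E|g(Z)|^{2/3}<\infty$, (A3) gives
$$\mathrm E\Big|\sum_{I\in\mathcal I,\ |I|\ge m}w_Ig(Z_I)\Big|^{2/3}\le C\sum_{\ell\ge m}\ell^{-4/3}\le Cm^{-1/3}.\tag{B4}$$
Taking $m=1$ shows that $S_i=O_p(1)$. For $m\ge2$, apply Lemma 6 to the one-defect models with $I\in\mathcal I$ and $|I|<m$. Let $\delta_0$ have the null block $\{i\}$, so that $\psi_n\asymp\omega n^{-2}$. Then
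$$\limsup_nP(|S_i|\le x)\le Cx+Cx^{-2/3}m^{-1/3}.\tag{B5}$$
Let $m\to\infty$ and then $x\to0$. Thus $S_i\asymp_p1$, and Proposition 2 gives (ii).

*Proof of (i).* First consider the true model. By the proof of Lemma 2, $\mathcal N^{-1}L\,d\Pi$ on $\Omega_{\delta_t}$ gives $u$ a truncated Gaussian law, up to a factor $1+O(\zeta)$. The untruncated law has mean $\hat\theta-\theta^*$, and the truncation removes probability at most $e^{-h}$. Since $u_i^2\le\|u\|^2/\ell_i$ on $V_t$, the second moment of $u_i$ is at most $C\lambda/\ell_i$ on (A5). By the Cauchy–Schwarz inequality and (A1),
$$\mathcal N^{-1}\int_{\Omega_{\delta_t}}u_iL\,d\Pi=\hat\theta_i-\theta_i^*+O_p\{\zeta(\lambda/\ell_i)^{1/2}\}.$$

Any other supermodel contributes at most $2(M\lambda/\ell)^{1/2}\bar F_\delta(1)$, where $\ell$ is the length of its block containing $i$. By the summation rule, the models with $\ell\ge\ell_i/2$ contribute $O_p\{\zeta(\lambda/\ell_i)^{1/2}\}$.

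If $\ell<\ell_i/2$, there is a cut on the longer side of $i$ in its true block. The nearest such cut is determined by the number $\mu\le\ell$ of indices from $i$ to the cut, counting $i$. The expected sum of the bounds for these models is at most
$$C\sum_{\mu\le\ell_i}\omega\lambda^{3/2}(\lambda/\mu)^{1/2}\le C\zeta(\lambda/\ell_i)^{1/2}.$$
By Lemma 2(a), (A8) and (A1),
$$\mathrm E(\theta_i\mid y)-\hat\theta_i=O_p\{\zeta(\lambda/\ell_i)^{1/2}\}=o_p\{(n\ell_i)^{-1/2}\}.$$
Finally, $\hat\theta_i-\theta_i^*$ is centered normal with variance $\sup_{0\ne u\in V_t}u_i^2/\|Xu\|^2\asymp(n\ell_i)^{-1}$. ∎

### B.5 Proof of Theorem 2

*Proof of (i).* Apply Theorem 1 at $j-1$ and $j$. A zero coefficient at either index has depth one, so its posterior mean is $O_p(\omega n^{-2})=o_p\{(np)^{-1/2}\}$. Hence $\mathrm E(\Delta_j\mid y)=\hat\theta_j-\hat\theta_{j-1}+o_p\{(n\ell)^{-1/2}\}$. The leading term is normal with mean $\Delta_j^*$ and variance $\sup_{0\ne u\in V_t}(u_j-u_{j-1})^2/\|Xu\|^2\asymp(n\ell)^{-1}$.

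*Proof of (ii).* By Proposition 2, $\mathrm E(\Delta_j\mid y)=\omega n^{-2}\{S_j-S_{j-1}+o_p(1)\}$. Intervals containing both $j-1$ and $j$ cancel, and at most two intervals of each length remain. So the arguments for (B4) and (B5) apply to $S_j-S_{j-1}$, with $f(u)=u_j-u_{j-1}$ and the null block $\{j\}$ in Lemma 6.

*Proof of (iii).* Let $B$ be the true block containing $j$. Write $d=\bar d_j$ and $f(u)=u_j-u_{j-1}$, and put
$$r_1=\omega(nd)^{-2},\qquad r_2=\omega^2n^{-7/2}d^{-1/2}.$$
Only models with a cut at $j$ contribute to (A9). We index the jumps $\gamma$ by the positions of the cuts, so that $f(u_\gamma)=\gamma_j$. Let $\mathcal D$ consist of the model with the single cut $j$, and the models $\delta(j')$ whose only defects are the cuts $j$ and $j'$, where $0<|j'-j|\le d/2$.

*Step 1: the remainder.* Let $\mu$ be the length of the shorter of the two blocks that meet at $j$. By (A6), $|\gamma_j|\le C(\lambda/\mu)^{1/2}$. If $\mu>d/2$, the cut $j$ contributes $C\omega\lambda^2d^{-2}=Ch^2r_1$ to (A7).

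If $\mu\le d/2$, the shorter block ends at a second cut $j'=j\pm\mu$. Let $\mu'$ be the smaller length of the two blocks that flank it. By (A6),
$$|\gamma_j+\gamma_{j'}|\le C(\lambda/\mu')^{1/2},\qquad|\gamma_{j'}|\le C\lambda^{1/2}.$$
Integrating $|\gamma_j|^3\gamma_{j'}^2$, the two cuts contribute at most $C\omega^2\lambda^{7/2}\mu^{-2}(\mu')^{-1/2}$. There are two cases.

- If $\mu'\ge d/2$, replace $\mu'$ by $d/2$ and sum over $j'$. This gives $Ch^{7/2}r_2$.
- If $\mu'<d/2$, the shorter flank cannot reach the end of $B$. It therefore ends at a third cut, which is determined by $j'$, $\mu'$ and a choice of side, and which contributes $C\omega\lambda^{3/2}$. Since $\sum_{\mu'<d/2}(\mu')^{-1/2}\le2pd^{-1/2}$, the total is at most $C\zeta h^{7/2}r_2$.

Except in the last case, a model outside $\mathcal D$ has a further defect. By the summation rule and (A1), the error in (A9) is $O_p\{\zeta h^{7/2}(r_1+r_2)\}=o_p(r_1+r_2)$. With (A10),
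$$\mathrm E(\Delta_j\mid y)=\omega n^{-2}w_{I(j)}\,g(Z_{I(j)})+\sum_{j'}F_{\delta(j')}(f)+o_p(r_1+r_2).\tag{B6}$$

*Step 2: the upper bound.* The first term of (B6) is $\asymp_pr_1$ by (A3). In the model $\delta(j')$, put $\mu=|j'-j|$. Both flanks have length at least $d/2$, so (A2) gives
$$\|Tu_\gamma\|^2\ge c\{\mu\gamma_j^2+d(\gamma_j+\gamma_{j'})^2\}.$$
Substitute $x=\sqrt nTu_\gamma$, which ranges over a plane. The Jacobian is at most $Cn^{-1}(\mu d)^{-1/2}$, and $|\gamma_j|,|\gamma_{j'}|\le C\|x\|(n\mu)^{-1/2}$. Let $R$ be the norm of the projection of $\xi$ on this plane, so that $R^2\sim\chi^2_2$. Then
$$|F_{\delta(j')}(f)|\le Cr_2\,\mu^{-3}(1+R)^5e^{R^2/2}.$$
It follows that
$$\mathrm E\Big|r_2^{-1}\sum_{|j'-j|\ge m}F_{\delta(j')}(f)\Big|^{2/3}\le C\sum_{\mu\ge m}\mu^{-2}\le C/m .\tag{B7}$$
Taking $m=1$ gives $\mathrm E(\Delta_j\mid y)=O_p(r_1+r_2)$.

*Step 3: the lower bound.* If $r_2/r_1=\omega(d/n)^{3/2}\to0$, the first term of (B6) dominates. This gives both the exact order and the stated limit law.

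By passing to subsequences, it remains to treat $r_2\ge cr_1$, in which case $d\to\infty$. Fix $m\ge2$. Apply Lemma 6 to the one-cut model together with the models $\delta(j')$ with $|j'-j|<m$, taking $\delta_0=\delta(j+1)$. In $\delta_0$ one flank has length at most $d$, so
$$\|u_\gamma\|_\circ^2\le d(\gamma_j+\gamma_{j+1})^2+\max(\gamma_j^2,\gamma_{j+1}^2).$$
On the region $2\le\sqrt n\gamma_j\le3$, $|\gamma_j+\gamma_{j+1}|\le(nd)^{-1/2}$, we therefore have $n\|Tu_\gamma\|^2\le C$ and $\gamma_j^4\gamma_{j+1}^2\ge n^{-3}$. This region has area $2n^{-1}d^{-1/2}$, so $\psi_n\ge cr_2$. Lemma 6, (B6) and (B7) now give
$$\limsup_nP\big(|\mathrm E(\Delta_j\mid y)|\le xr_2\big)\le Cx+Cx^{-2/3}/m .$$
Let $m\to\infty$ and then $x\to0$. ∎
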